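# Resonance line shape of the master memory function for delay-based reservoir computers with many virtual nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much linear memory a delay-based reservoir computer loses when its delay $\tau$ is resonant with its clock cycle $T$. Memory is measured by the master memory function (MMF) of a single-variable reservoir with fixed node separation and feedback gain $e^{-\varepsilon}<1$. We let the number $N$ of virtual nodes grow, while either $\tau/T$ tends to an irrational number or the detuning $Q\tau-PT$ from a resonance $P:Q$ stays fixed. For fixed regularization and a random mask, the MMF then grows like $\kappa\log N$, and no bounded mask gives a larger $\kappa$. At a resonance, $\kappa$ is given by the electrostatic capacity of an explicit curve and lies strictly below the non-resonant value. In the subsequent limit $\varepsilon\to0$, all resonances have the line shape $x\arctan(1/x)$ in a shifted and rescaled detuning $x$.

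**Keywords:** Reservoir Computing, Delay Systems, Memory Capacity, Potential Theory

## 1 Introduction

A reservoir computer drives a fixed dynamical system with data and trains only a linear readout [1]. In the delay-based version [2], the system is a single node with a feedback loop, and time-multiplexing turns its response into $N$ virtual nodes. Köster, Yanchuk and Lüdge [3] showed that, for small inputs and small node separation, the linear memory capacity of such a reservoir is well approximated by a master memory function (MMF) of its linearization. Evaluating the MMF requires choosing a mask and inverting an $N\times N$ matrix.

Simulations show that the memory drops when the ratio of the delay $\tau$ to the clock cycle $T$ is close to a simple fraction [4–7]. The closest work to ours is that of Stelzer et al. [4]. They explained the drops semi-analytically by an alignment of the responses to different inputs, and they attributed a small displacement of the drops to the drift of pulses in delay systems. In [6], the drops were compared numerically with the phases of the eigenvalues.

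Other analytic work gives matrix formulas for $\tau=T$ [8], transfer function formulas without time-multiplexing [9], and separation estimates [10]. Without regularization, the capacity of a linear network is a rank and is generically maximal [11]. To our knowledge, the depth and shape of the resonances have not been determined.

In this paper, we ask whether a resonance of the MMF has a line shape that is independent of the mask. We show that it does when the number of virtual nodes is large and the feedback gain is below one, and we compute the shape.

The mechanism is the following. Each input returns as a train of echoes, one per delay, and every round trip applies the same low-pass filter. Off resonance, the echoes arrive at different positions in the clock cycle and can be told apart until they fall below the regularization level. At a resonance $\tau/T\approx P/Q$, every $Q$-th echo arrives at almost the same position, and such echoes differ only by powers of one filter $\varphi$. The number of powers that can be distinguished is governed by the electrostatic capacity of the curve traced by $\varphi$. This last step rests on theorems of Widom [12] and of Fisher and Micchelli [13]. A closely related formula for composition operators is given in [14].

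Sections 2 and 3 introduce the reservoir and the two notions of capacity. Section 4 states the results, and Sec. 5 discusses their scope. The proofs are in the appendices.

## 2 Delay-Based Reservoir Model

We consider the linearized reservoir
$$\dot s(t)=as(t)+bs(t-\tau)+c_0I(t),\qquad a<0,\quad 0<|b|<|a|.$$
The node separation is $\theta$, the clock cycle is $T=N\theta$, and the delay is $\tau=\nu\theta$ with $\nu\in\mathbb N$. The MMF is built on the discretization [3]
$$s_j=ps_{j-1}+ms_{j-\nu}+\gamma\,u_{\lfloor j/N\rfloor}\,w_{j\bmod N}.$$
Here $p=e^{a\theta}$, $m=-(b/a)(1-p)$, $\gamma\neq0$ is the input gain, $u$ is the input sequence, and $w_0,\dots,w_{N-1}$ is the mask. We write the feedback gain as
$$\rho=|b/a|=e^{-\varepsilon},$$
so that, for long delays, $\varepsilon\to0$ is the edge of instability.

The impulse response $h_j=\sum_{i+k\nu=j}\binom{k+i}{i}p^im^k$ has the generating function
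$$\sum_jh_jz^j=F(z)\sum_{k\ge0}\mu(z)^kz^{k\nu},\qquad F(z)=\frac1{1-pz},\quad \mu(z)=\frac m{1-pz}.$$
We call the $k$-th term the $k$-th *echo*. Its coefficients have absolute sum $\rho^k/(1-p)$.

A *random mask* has independent entries with a fixed non-degenerate distribution on $[-1,1]$. This includes binary masks and the uniform masks on $[0,1]$ used in [3].

## 3 Quantification of Memory

### 3.1 Master memory function

Row $l$ of the modified state matrix is the response to the input applied $l$ clock cycles earlier [3, App. A]:
$$\tilde S_{ln}=\sum_{n'=0}^{N-1}h_{lN+n-n'}\,w_{n'},\qquad l\ge0,\quad 0\le n<N.$$
We have absorbed the prefactor $\gamma/\sqrt3$ into the regularization parameter $\lambda>0$. In terms of the singular values $\sigma_i$ of $\tilde S$, the MMF is
$$\mathrm{MC}=\operatorname{tr}\,\tilde S(\tilde S^\top\tilde S+\lambda I)^{-1}\tilde S^\top=\sum_i\frac{\sigma_i^2}{\sigma_i^2+\lambda}.\tag{1}$$

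### 3.2 Electrostatic capacity

For a compact subset $\Gamma$ of the open unit disk, $1/\operatorname{Cap}\Gamma$ is the least energy of a probability measure on $\Gamma$ for the Green kernel $\log|(1-\bar\xi\xi')/(\xi-\xi')|$. Equivalently,
$$\operatorname{Cap}\Gamma=\frac1{2\pi}\inf\int_{|\xi|<1}|\nabla U|^2,\tag{2}$$
where $U$ ranges over Lipschitz functions that vanish on the unit circle $\mathbb T$ and satisfy $U\ge1$ on $\Gamma$. The capacity is invariant under automorphisms of the disk. A centered circle or disk of radius $e^{-y}$ has capacity $1/y$. See [14] for these facts.

For coprime $P,Q\ge1$ and an integer detuning $d=Q\nu-PN$, we define
$$\varphi(z)=z^d\mu(z)^Q,\qquad \Gamma_{Q,d}=\varphi(\mathbb T).$$
This curve has a spectral meaning. An eigenmode $s_j=z^{-j}$ satisfies $\mu(z)z^\nu=1$, so its multiplier over $P$ clock cycles is $\varphi(z)$. For long delays the roots $z$ approach $\mathbb T$, and the multipliers approach $\Gamma_{Q,d}$.

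## 4 Results

### 4.1 Growth law for the memory capacity

We fix $a,b,\theta$ and consider a sequence of reservoirs with
$$N\to\infty,\qquad \frac\tau T\to r\in(0,\infty),\qquad \Lambda:=\log\frac N\lambda\to\infty,\qquad \Lambda=o(\sqrt N).\tag{3}$$
This allows a fixed $\lambda$, as well as $\lambda$ decreasing like any power of $N$.

**Theorem 1.** *Assume (3) and one of the following.*

*(i) The number $r$ is irrational, or $r=P/Q<2$ and $|Q\nu-PN|\to\infty$. Set*
$$\kappa=\kappa_0(r):=\frac{\min(r,2)}{2\varepsilon}.$$

*(ii) We have $r=P/Q$ in lowest terms, and $Q\nu-PN=d$ is constant. If $r\ge2$, assume also that $\lambda$ is bounded away from zero. Set*
$$\kappa=\kappa_{P,Q}(d):=\tfrac12\min(P,2Q-1)\operatorname{Cap}\Gamma_{Q,d}.$$

*Then $\mathrm{MC}/\Lambda\to\kappa$ in probability for a random mask. Moreover, $\sup_{w\in[-1,1]^N}\mathrm{MC}/\Lambda\to\kappa$.*

Random masks are therefore optimal to leading order. The saturation at $r=2$ reflects the memory gaps observed in [5], since each echo is essentially contained in two clock cycles.

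### 4.2 Depth of the resonances

**Theorem 2.** *For all $Q$ and $d$,*
$$Q\varepsilon<\frac1{\operatorname{Cap}\Gamma_{Q,d}}\le Q\varepsilon+\log\frac8p.\tag{4}$$
*Hence $\kappa_{P,Q}(d)/\kappa_0(P/Q)$ is always less than $1$. It tends to $1$ as $Q\to\infty$, uniformly in $P$ and $d$. For $\tau=T$ and $\tau=T+\theta$, respectively,*
$$\kappa_{1,1}(0)=\frac1{2\operatorname{arcosh}(\cosh\varepsilon+p^{-1}\sinh\varepsilon)},\qquad \kappa_{1,1}(1)=\frac1{2\operatorname{arcosh}(\cosh\varepsilon+p\sinh\varepsilon)}.\tag{5}$$

Thus the growth constant has a dip at every rational ratio, and the dips fade with the denominator, as in Thomae's function. By Theorem 1, no bounded mask removes them.

As an example, the Stuart-Landau reservoir of [3] with $a=-0.08$, $b=0.06$ and $\theta=0.5$ has $\kappa_{1,1}(0)\approx0.62$, whereas $\kappa_0(1)\approx1.74$.

### 4.3 Universal line shape

We introduce
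$$v=d+\frac{Qp}{1-p},\qquad D=\frac p{(1-p)^2},\qquad x=\frac{|v|}\pi\sqrt{\frac{2\varepsilon}D}.$$
Here $v$ is the displacement of an echo after $Q$ round trips, and $D$ is the variance it gains per round trip. In physical units,
$$\theta v=Q(\tau+t_0)-PT,\qquad t_0=\frac{\theta}{e^{|a|\theta}-1}.$$
For small $\theta$, both $t_0$ and $\theta\sqrt D$ are close to the response time $1/|a|$.

**Theorem 3.** *Fix $p$, $P$ and $Q$, and let $\varepsilon\to0$. Uniformly over all integers $d$ with $v\ne0$,*
$$\kappa_{P,Q}(d)=(1+o(1))\,\frac{\min(P,2Q-1)}{2Q\varepsilon}\;x\arctan\frac1x.\tag{6}$$
*If $v=0$, then*
$$\kappa_{P,Q}(d)=(1+o(1))\,\frac{\min(P,2Q-1)}{\pi^2}\log\frac1\varepsilon.\tag{7}$$

For $P/Q<2$, the prefactor in (6) is $\kappa_0(P/Q)$. The fraction of memory that survives is then asymptotically $x\arctan(1/x)$, which rises linearly from $0$ and saturates at $1$. For $P/Q\ge2$ there is an additional factor $1-1/(2Q)$.

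Each dip is therefore V-shaped, with a width of order $\varepsilon^{-1/2}$. Its center lies at
$$PT=Q(\tau+t_0),$$
slightly above the nominally resonant clock cycle, as observed in [4]. Near $\tau=T$ we obtain three different laws.

| Operating point | $\kappa$ as $\varepsilon\to0$ |
|---|---|
| $\tau/T\to1$ with $\lvert\tau-T\rvert\to\infty$ | $1/(2\varepsilon)$ |
| $\tau=T$ | $\sim\sqrt{p/(8\varepsilon)}$ |
| $\tau=T-t_0$, if $t_0/\theta$ is an integer | $\sim\pi^{-2}\log(1/\varepsilon)$ |

The last case occurs, for instance, for $p=4/5$ (that is, $|a|\theta\approx0.22$) and $\tau=T-4\theta$.

## 5 Conclusions and discussion

For many virtual nodes, the leading term of the MMF at a resonance is the electrostatic capacity of a spectral curve, multiplied by an explicit factor. Near the edge of instability, this determines the position, width and depth of each resonance. It also qualifies the usual advice to operate at that edge, since the gain can be of order $1/\varepsilon$, $1/\sqrt\varepsilon$ or only $\log(1/\varepsilon)$.

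The results concern the MMF, and hence the linearized and discretized reservoir. They give leading-order asymptotics, with $N\to\infty$ taken before $\varepsilon\to0$, and no error bound for a given device. At rational $r\ge2$, we have not treated unbounded detuning or $\lambda\to0$. In those cases, the small parts of the echoes that spill into the memory gaps can contribute.

## Appendix A: Elimination of the mask

In Apps. A–C we assume (3), take $N$ large, and let $|w_n|\le1$. The positive constants $c,C$ are independent of $N$ and of the realization of the mask. We write $\|\cdot\|$ for the Euclidean norm and for the normalized $L^2(\mathbb T)$ norm, and $\|\cdot\|_F$ for the Frobenius norm.

### A.1 Truncation

Since $p+|m|<1$, there is an integer $L=O(\Lambda)$ with
$$\sum_{s>L}(p+|m|)^s\le e^{-3\Lambda},\qquad \rho^L\le e^{-3\Lambda}.$$
Then $L\to\infty$ and $L^2=o(N)$. Define $h^\circ$ and $S^\circ$ by keeping only the terms of $h$ with $i+k\le L$. The truncated $k$-th echo is supported in $[k\nu,k\nu+L]$. Hence the rows of $S^\circ$ vanish beyond $L_1=\lceil L(\nu+1)/N\rceil+1=O(L)$.

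The entries of $\tilde S-S^\circ$ form the convolution $(h-h^\circ)*w$. Also, only echoes with $k\ge lN/\nu-C$ reach row $l$ of $S^\circ$. Therefore
$$\|\tilde S-S^\circ\|_F^2\le Ne^{-6\Lambda}\le\lambda,\qquad |S^\circ_{ln}|\le C\rho^{lN/\nu}.\tag{8}$$
By (1), (8) and the Eckart–Young theorem, every matrix $S'$ satisfies
$$\mathrm{MC}\le\operatorname{rank}S'+2\|S^\circ-S'\|_F^2/\lambda+2.\tag{9}$$

### A.2 One echo per row

The intervals $[k\nu-lN,k\nu-lN+L]$ with $k\in\mathbb Z$ and $0\le l\le L_1$ cover only $O(L^2)$ residues modulo $\nu$. We can therefore choose an integer $j_*$ outside all of them with
$$\sqrt N\le j_*+\nu/2=o(N).$$
Let $W=[j_*,j_*+\nu)$. For each $l\le L_1$ there is a unique integer $k_l=lN/\nu+O(1)$ such that
$$j_l:=k_l\nu-lN\in W.$$
By the choice of $j_*$, the whole interval $[j_l,j_l+L]$ lies in $W$.

Only translates $W+s\nu$ with $|s|\le s_0$ meet $(-N,N)$, for some constant $s_0$. Fix a constant $l_0$ such that $k_l\ge s_0$ for $l\ge l_0$. For a real vector $q=(q_l)_{l_0\le l\le L_1}$, put
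$$t_j=\sum_lq_lh^\circ_{lN+j},\qquad f_q(z)=F(z)\sum_lq_l\,\mu(z)^{k_l}z^{j_l}.$$
In row $l$, only the echo $k_l+s$ contributes to $t_j$ for $j\in W+s\nu$. Hence
$$\Big\|\sum_{j\in W+s\nu}t_jz^j-(\mu z^\nu)^sf_q\Big\|\le e^{-3\Lambda}\|q\|_1\le e^{-2\Lambda}\|q\|,\qquad |s|\le s_0.\tag{10}$$
Since $|\mu|$ is bounded above and below on $\mathbb T$, the vector $\mathbf t=(t_j)_{|j|<N}$ satisfies
$$\|\mathbf t\|\le C\big(\|f_q\|+e^{-2\Lambda}\|q\|\big).\tag{11}$$
Each point in the support of $h^\circ$ is congruent modulo $N$ to at most two indices $|j|<N$. So $\mathbf t$ is supported in a set $J$, independent of $q$, with $|J|\le2(L+1)^2$.

Let $A_q$ be the $N\times N$ Toeplitz matrix $(t_{n-n'})$. Then $S^{\circ\top}q=A_qw$. For every mask,
$$\|S^{\circ\top}q\|\le\|\mathbf t\|_1\|w\|\le CL\sqrt N\big(\|f_q\|+e^{-2\Lambda}\|q\|\big).\tag{12}$$

### A.3 Lower bound for random masks

**Lemma 1.** *Fix $0<\eta<1$. Let $V$ be a deterministic space of vectors $q$ that are supported on rows with $|j_l|\le(1-\eta)N$ and satisfy $\|f_q\|\ge e^{-(1-\eta)\Lambda/2}\|q\|$. Then, for a random mask, $\mathrm{MC}\ge(1-o(1))\dim V$ with probability tending to one.*

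*Proof.* Let $q\in V$. The part of $(t_j)$ in $W$ is supported in $|j|\le(1-\eta/2)N$. By (10), its norm is at least $\|f_q\|/2$. Thus
$$\|A_q\|_F^2=\sum_{|j|<N}(N-|j|)t_j^2\ge cN\|f_q\|^2.$$
By (11) and the assumption on $V$, this gives
$$\|A_q\|_F^2\ge cN\|\mathbf t\|^2,\qquad \|A_q\|_F^2\ge c\lambda e^{\eta\Lambda}\|q\|^2.\tag{13}$$

Let $n=\dim V$. Choose a basis of $V$ whose matrices $A_1,\dots,A_n$ are orthonormal for the Frobenius product, and let $\mathbf t_1,\dots,\mathbf t_n$ be the corresponding vectors. By (13), $\sum_i\mathbf t_i\mathbf t_i^\top\le(cN)^{-1}I$ on $\mathbb R^J$.

For a unit vector $y$, the map $\mathbf t\mapsto(t_{n-n'})^\top y$ sends each coordinate vector to a vector of norm at most one. Its squared Frobenius norm on $\mathbb R^J$ is therefore at most $|J|$. It follows that $G=\sum_iA_iA_i^\top$ satisfies
$$\operatorname{tr}G=n,\qquad G\le\beta I,\qquad \beta:=|J|/(cN)\to0.$$

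Let $w'=w-\mathbb Ew$, and let $s_w^2$ be the variance of a mask entry. Let $X$ and $X'$ have the columns $A_iw$ and $A_iw'$. Then $\mathbb EX'^\top X'=s_w^2I$. A quadratic form $w'^\top Mw'$ has variance at most $C\|M\|_F^2$, so
$$\mathbb E\|X'^\top X'-s_w^2I\|_F^2\le C\sum_{i,i'}\|A_i^\top A_{i'}\|_F^2=C\operatorname{tr}G^2\le C\beta n.$$

To remove the mean, let $\Pi$ be the orthogonal projection onto the span of the vectors $A_i\mathbb Ew$. Since $(I-\Pi)X=(I-\Pi)X'$,
$$X^\top X\ge X'^\top X'-X'^\top\Pi X'=:s_w^2I+Z.$$
Moreover, $\mathbb E\operatorname{tr}X'^\top\Pi X'=s_w^2\operatorname{tr}\Pi G\le s_w^2\beta n$. The expected trace norm of $Z$ is therefore at most $Cn\sqrt\beta$. By Markov's inequality, with probability tending to one, only $o(n)$ eigenvalues of $Z$ lie below $-s_w^2/2$.

On a subspace of $V$ of dimension $(1-o(1))n$, we then have
$$\|A_qw\|^2\ge\tfrac12s_w^2\|A_q\|_F^2\ge c\lambda e^{\eta\Lambda}\|q\|^2.$$
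By (8) and the min-max principle, $\tilde S$ has that many singular values with $\sigma_i^2\ge c\lambda e^{\eta\Lambda}$. The claim follows from (1). ∎

## Appendix B: The non-resonant case

The next lemma shows that non-resonant echoes cannot cancel at an exponential rate, even when they overlap. Its first step is the usual fibering of the Zak transform.

**Lemma 2.** *Suppose that $\operatorname{dist}(s\nu,N\mathbb Z)\to\infty$ for every fixed integer $s\ge1$. Then, uniformly over finitely supported coefficients,*
$$\Big\|\sum_{k=0}^L\sum_l c_{kl}\,(\mu/\rho)^kz^{k\nu-lN}\Big\|^2\ge e^{-o(L)}\sum_{k,l}|c_{kl}|^2.$$

*Proof.* Put $\xi(\omega)=\rho^{-1}\mu(e^{i\omega})e^{i\nu\omega}$. Let $\Omega$ be the $N$-point grid $\omega_0+2\pi\mathbb Z/N$ modulo $2\pi$. On $\Omega$, the function in the lemma equals $R(\xi(\omega))$, where $R$ is the polynomial with coefficients $\sum_lc_{kl}e^{-ilN\omega_0}$. It suffices to prove
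$$\mathcal E:=\frac1N\sum_{\omega\in\Omega}|R(\xi(\omega))|^2\ge e^{-o(L)}\|R\|^2\tag{14}$$
uniformly in $\omega_0$ and in polynomials $R$ of degree at most $L$. Averaging over $\omega_0$ then gives the lemma.

*Choice of interpolation nodes.* Fix a small $\delta>0$. The constants below do not depend on $\delta$. On $[\delta,2\delta]$ we have $\xi(\omega)=\operatorname{sign}(m)e^{i\nu\omega}+O(\delta)$, and
$$|\xi(\omega)|=\big(1+4D\sin^2(\omega/2)\big)^{-1/2}$$
has derivative at most $-c\delta$.

For fixed $s\geq1$, the geometric sum of $e^{is\nu\omega}$ over $\Omega\cap[\delta,2\delta]$ has modulus at most $N/\operatorname{dist}(s\nu,N\mathbb Z)=o(N)$. By the Erdős–Turán inequality, these phases $e^{i\nu\omega}$ equidistribute, uniformly in $\omega_0$.

Let $M=L+1$ and $e_k=e^{2\pi ik/M}$. For each $k$, at least $c\delta^2N$ points of $\Omega\cap[\delta,2\delta]$ satisfy $|\xi(\omega)-e_k|\le C\delta$. By Markov's inequality, at least half of them also satisfy $|R(\xi(\omega))|^2\le C\delta^{-2}\mathcal E$.

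We choose one such point for each $k$ in turn, at mutual distances at least $c'\delta^2/M$. This is possible for a small constant $c'$, because the earlier choices exclude at most $c'\delta^2N+M$ grid points. We obtain nodes $\xi_0,\dots,\xi_L$ with
$$|\xi_k-e_k|\le C\delta,\qquad \big||\xi_k|-|\xi_{k'}|\big|\ge\frac{c\delta^3}M\ \ (k\ne k'),\qquad |R(\xi_k)|^2\le\frac{C\mathcal E}{\delta^2}.$$

*Interpolation.* We estimate the Lagrange polynomials $\prod_{k'\ne k}(\xi-\xi_{k'})/(\xi_k-\xi_{k'})$ for $\xi\in\mathbb T$. By Riemann sums, the logarithm of the modulus of the numerator is at most
$$\frac M{2\pi}\int_0^{2\pi}\log\big(|1-e^{it}|+C\delta\big)\,dt+o(M).$$
The integral tends to zero as $\delta\to0$.

In the denominator, call $k'$ *near* if $|e_k-e_{k'}|<\sqrt\delta$. Since $\prod_{k'\ne k}|e_k-e_{k'}|=M$, the other indices contribute at least $(1-C\sqrt\delta)^M$. There are $n_0\le\sqrt\delta M$ near indices. By the separation of the moduli, they contribute at least
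$$n_0!\Big(\frac{c\delta^3}{2M}\Big)^{n_0}\ge e^{-CM\sqrt\delta\log(1/\delta)}.$$

For any $\eta>0$, a small enough $\delta$ therefore gives $\max_{\mathbb T}|R|^2\le e^{\eta M}\mathcal E$ for large $N$. This proves (14). ∎

**Proof of Theorem 1(i).** The hypothesis of Lemma 2 holds. If $sr\notin\mathbb Z$, the distance is of order $N$. Otherwise $Q$ divides $s$, and the distance equals $(s/Q)|Q\nu-PN|$.

Put $l_*=\nu\Lambda/(2N\varepsilon)$. If $r$ is irrational, Weyl's criterion shows that $j_l/\nu$ equidistributes in $[-\frac12,\frac12]$ as $l$ runs up to any fixed fraction of $l_*$.

*Upper bound.* Let $S'$ consist of the rows $l\le l_*$ of $S^\circ$. By (8), $\|S^\circ-S'\|_F^2\le CNe^{-\Lambda}=C\lambda$. Row $l$ vanishes if $\operatorname{dist}(lN,\nu\mathbb Z)\ge N+L$. Hence
$$\operatorname{rank}S'\le\big(\min(1,2/r)+o(1)\big)l_*.$$
This is trivial for $r<2$ and follows from equidistribution for $r>2$. By (9), $\mathrm{MC}\le(\kappa_0+o(1))\Lambda$ for every mask.

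*Lower bound.* For small $\eta>0$, let $V$ consist of all vectors supported on the rows with $l_0\le l\le(1-2\eta)l_*$ and $|j_l|\le(1-\eta)N$. For $r<2$ the last condition is automatic, and for $r>2$ we use equidistribution. In both cases $\dim V\ge(\kappa_0-C\eta)\Lambda$.

These rows have $k_l\le(1-2\eta)\Lambda/(2\varepsilon)+O(1)\le L$. Lemma 2 gives
$$\|f_q\|\ge e^{-o(\Lambda)}e^{-(1-2\eta)\Lambda/2}\|q\|,\qquad q\in V.$$
Apply Lemma 1 and let $\eta\to0$. ∎

## Appendix C: The resonant case

We use two published results. Let $\Gamma$ be a compact subset of the open unit disk. Let $\mathcal X$ be $C(\Gamma)$, or $L^2$ of a finite positive measure on $\Gamma$.

- The Kolmogorov $n$-width in $\mathcal X$ of the unit ball of $H^\infty$ equals $\inf_B\|B\|_{\mathcal X}$, where $B$ ranges over Blaschke products of degree at most $n$ [13].
- For $\mathcal X=C(\Gamma)$, the $n$-th root of this width tends to $e^{-1/\operatorname{Cap}\Gamma}$ [12].

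**Lemma 3.** *The operator $\Phi:H^2\to L^2(\mathbb T)$, $\Phi f=f\circ\varphi$, satisfies $\sigma_n(\Phi)^{1/n}\to e^{-1/\operatorname{Cap}\Gamma}$, where $\Gamma=\Gamma_{Q,d}$.*

*Proof.* We have
$$\inf_B\|B\circ\varphi\|\le\sigma_{n+1}(\Phi)\le C\inf_B\max_\Gamma|B|.$$
The left inequality follows from [13], because the unit ball of $H^2$ contains that of $H^\infty$. The right one follows by restricting $\Phi$ to $BH^2$, which has codimension at most $n$.

The rational function $B\circ\varphi$ has degree $O(n)$ and no poles in a fixed annulus around $\mathbb T$. Cancel its poles inside the disk by Blaschke factors. Each factor has modulus at least $1-C/n$ for $1-1/n\le|z|\le1$. The maximum principle gives $|B\circ\varphi|\le C\max_\Gamma|B|$ in this ring, and the same argument applies outside $\mathbb T$.

By Cauchy's estimate, $|(B\circ\varphi)'|\le Cn\max_\Gamma|B|$ on $\mathbb T$. Hence $\|B\circ\varphi\|\ge cn^{-1/2}\max_\Gamma|B|$. Both bounds on $\sigma_{n+1}(\Phi)$ thus have the same $n$-th root limit, which is given by the two cited results. ∎

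**Proof of Theorem 1(ii).** Put $\alpha_l=k_lP-lQ$. Then
$$j_l=\alpha_lN/Q+k_ld/Q=\alpha_lN/Q+o(\sqrt N).$$
The choice of $W$ forces $-P/2<\alpha_l\le P/2$. Since $\alpha_l\equiv-lQ\pmod P$, the value $\alpha=\alpha_l$ labels the class of $l$ modulo $P$, and
$$k_{l+P}=k_l+Q,\qquad j_{l+P}=j_l+d.$$
Call a class *inner* if $|\alpha|<Q$, and *outer* otherwise. There are $\min(P,2Q-1)$ inner classes. Outer classes exist only if $r\ge2$.

Let $l_\alpha$ be the first row $l\ge l_0$ of class $\alpha$, and put $q_\alpha(\xi)=\sum_nq_{l_\alpha+nP}\,\xi^n$. Then
$$f_q=F\sum_\alpha\mu^{k_{l_\alpha}}z^{j_{l_\alpha}}\,\Phi q_\alpha.$$
The factors in front of $\Phi q_\alpha$ are bounded above and below in modulus on $\mathbb T$. After truncation, the coefficients of the $\alpha$-th summand are supported within $O(L)$ of $\alpha N/Q$. The truncated summands are therefore orthogonal, and
$$c\sum_\alpha\|\Phi q_\alpha\|^2-Ce^{-4\Lambda}\|q\|^2\le\|f_q\|^2\le C\sum_\alpha\|\Phi q_\alpha\|^2.\tag{15}$$

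Each $q_\alpha$ ranges over all real polynomials up to a degree of at least $L/Q-O(1)$. Restricting $\Phi$ to these degrees changes it by at most $C\rho^L\le Ce^{-3\Lambda}$ in norm. Its matrix in the monomial bases is real, so its singular vectors can be taken real.

For $0<y<2$, let $V_y$ be the direct sum, over the inner classes, of the singular subspaces of the restricted operator with singular values above $e^{-y\Lambda/2}$. By Lemma 3,
$$\dim V_y=(y\kappa+o(1))\Lambda.$$

*Lower bound.* Inner rows satisfy $|j_l|\le(1-1/Q)N+o(N)$. By (15), Lemma 1 applies to $V_{1-2\eta}$ for small $\eta>0$. Hence $\mathrm{MC}\ge((1-2\eta)\kappa-o(1))\Lambda$ with probability tending to one.

*Upper bound.* Let $q$ be supported on inner rows and orthogonal to $V_{1+\eta}$. By (12) and (15),
$$\|S^{\circ\top}q\|^2\le CL^2\lambda e^{-\eta\Lambda}\|q\|^2.$$
There are $O(L)$ rows. The inner rows therefore agree with a matrix of rank at most $\dim V_{1+\eta}$, up to a squared Frobenius error $o(\lambda)$.

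For an outer row, $|\alpha+sP|\ge Q$ for all integers $s$. Hence $h^\circ_{lN+j}=0$ for $|j|\le N-CL$, and the row has only $O(L)$ nonzero entries. By (8), its squared norm is at most $CL\rho^{2lN/\nu}$. Apart from the first $O(\log L)$ of them, the outer rows have total squared norm at most $1$. This is $O(\lambda)$ by the assumption made for $r\ge2$.

Let $S'$ consist of the approximation to the inner rows, the first $O(\log L)$ outer rows, and the rows $l<l_0$. Then (9) gives $\mathrm{MC}\le((1+\eta)\kappa+o(1))\Lambda$ for every mask. Let $\eta\to0$. ∎

## Appendix D: Evaluation of the electrostatic capacity

### D.1 Proof of Theorem 2

The curve $\Gamma=\Gamma_{Q,d}$ lies in the disk $|\xi|\le\rho^Q$ and meets its boundary in one point. The unique equilibrium measure of that disk is uniform on its boundary, so it is not supported on $\Gamma$. This gives the strict inequality in (4).

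The curve is connected, and its diameter is at least $|\varphi(1)|-|\varphi(-1)|\ge p\rho^Q$. The logarithmic capacity of a continuum is at least a quarter of its diameter [15]. The Green kernel is at most $\log(2/|\xi-\xi'|)$. Together these give $1/\operatorname{Cap}\Gamma\le\log(8/(p\rho^Q))$.

For $Q=1$ and $d\in\{0,1\}$, the map $\varphi$ is a real Möbius transformation. Up to sign, $\Gamma$ is a circle whose real diameter has the endpoints
$$\xi_1=\rho,\qquad \xi_2=(-1)^d\rho\,\frac{1-p}{1+p}.$$
Such a circle satisfies
$$\cosh\frac1{\operatorname{Cap}\Gamma}=\frac{1-\xi_1\xi_2}{\xi_1-\xi_2}.$$
Indeed, this holds for centered circles, and both sides are invariant under the real disk automorphism that centers $\Gamma$. Substituting $\xi_1$ and $\xi_2$ gives (5). ∎

### D.2 Proof of Theorem 3

We use (2) in the conformal coordinates $\xi=e^{-X+iY}$, with $X>0$ and $Y$ taken modulo $2\pi$. Up to a rotation, $\Gamma$ is parametrized by $|\omega|\le\pi$ as
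$$X(\omega)=Q\varepsilon+\tfrac Q2\log\big(1+4D\sin^2\tfrac\omega2\big)=Q\varepsilon+\tfrac12QD\omega^2+O(\omega^4),$$
$$Y(\omega)=d\omega-Q\arg(1-pe^{i\omega})=v\omega+O(|\omega|^3).$$
The error terms do not depend on $d$ or $\varepsilon$.

**The case $v\neq0$.** Since $d$ is an integer, $|v|$ is bounded away from zero. Hence $K=QD/(2v^2)$ is bounded. Put $H(y)=Q\varepsilon+Ky^2$. Then
$$\mathcal I:=\frac1{2\pi}\int_{-\pi}^\pi\frac{dy}{H(y)}=\frac1{Q\varepsilon}\,x\arctan\frac1x,\qquad \mathcal I\ge c\,\varepsilon^{-1/2}.$$
Given $0<\eta<1$, there is a $\delta>0$, independent of $d$ and $\varepsilon$, such that for $|\omega|\le\delta$
$$(1-\eta)H(Y(\omega))\le X(\omega)\le(1+\eta)H(Y(\omega)),\qquad |Y(\omega)|\ge|v\omega|/2.$$

*Lower bound.* If $|y|\le\min(\pi,\delta|v|/2)$, the line $Y=y$ meets $\Gamma$ at some $X\le(1+\eta)H(y)$. By the Cauchy–Schwarz inequality, every admissible $U$ satisfies
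$$\int|\partial_XU|^2\,dX\ge\frac1{(1+\eta)H(y)}$$
on this line. For the remaining $y\in[-\pi,\pi]$ we have $H(y)\ge QD\delta^2/8$. Thus $\operatorname{Cap}\Gamma\ge\mathcal I/(1+\eta)-O_\eta(1)$.

*Upper bound.* Choose $c_\eta>0$ such that $X(\omega)\ge c_\eta$ for $|\omega|\ge\delta$. For $|Y|\le\pi$, set
$$\tilde H=\min\big((1-\eta)H,\,c_\eta\big),\qquad U=\min\big(1,\,X/\tilde H(Y)\big).$$
Reducing $Y$ to $[-\pi,\pi]$ does not increase $|Y|$, so $U=1$ on $\Gamma$. The Dirichlet integral of $U$ is
$$\int_{-\pi}^\pi\frac{1+\tilde H'(y)^2/3}{\tilde H(y)}\,dy.$$
Since $\tilde H'^2/\tilde H\le4K$, we get $\operatorname{Cap}\Gamma\le\mathcal I/(1-\eta)+O_\eta(1)$. As $\mathcal I\to\infty$ uniformly in $d$, the two bounds prove (6).

**The case $v=0$.** Now $|Y(\omega)|\le CX(\omega)^{3/2}$, so the curve approaches the unit circle in a cusp. Write $X+iY=Re^{i\vartheta}$ with $|\vartheta|\le\pi/2$.

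*Lower bound.* The curve meets every half-circle of radius $R\in[Q\varepsilon,c]$. An admissible $U$ vanishes at both ends of this half-circle and reaches $1$ on it. Hence $\int|\partial_\vartheta U|^2d\vartheta\ge4/\pi$. Integrating against $dR/R$ gives
$$\operatorname{Cap}\Gamma\ge\frac2{\pi^2}\log\frac1\varepsilon-O(1).$$

*Upper bound.* Given a small $\eta>0$, choose $c_\eta>0$ such that all points of $\Gamma$ with $X<c_\eta$ have $|\vartheta|\le\eta$. For $|Y|\le\pi$, set
$$U=\max\left\{\min\Big(1,\frac X{c_\eta}\Big),\ \min\Big(1,\frac R{Q\varepsilon}\Big)\min\Big(1,\frac{\pi/2-|\vartheta|}{\pi/2-\eta}\Big)\right\}.$$
This function is even in $Y$ and admissible. Its Dirichlet integral is at most
$$\frac2{\pi/2-\eta}\log\frac1\varepsilon+O_\eta(1).$$
Letting $\varepsilon\to0$ and then $\eta\to0$ gives $\operatorname{Cap}\Gamma\sim2\pi^{-2}\log(1/\varepsilon)$, which proves (7). ∎
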